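# Pick Wrong Nodes to Offload Faster: Regret versus Latency in Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online task offloading is often judged by its pseudo-regret against the node that is best for the current task. Zhu et al. used this criterion for their discounted-UCB algorithm TOD, and saw in one experiment that TOD had lower latency than a fully informed greedy scheme. We ask how large this reversal can be, and what a small regret costs. Our model has $K$ FIFO nodes, one equal-size task per slot, processing times of at most $\tau$ slots, and an admission rule that limits waiting to $\tau$ slots. For fixed deterministic processing times, we determine the worst-case tradeoff up to $O(K)$ slots: a per-task regret $r\in[K(K-1)/\tau,\,K-1]$ permits latency $\tau(1-r/(K-1))$. Vanishing regret can force latency $\tau-2$ where $2K$ is possible. We then allow independent bounded task complexities and a sublinear number of abrupt speed changes, at utilizations between $1/2$ and $1/(1+\tau^{-3})$. With its two delay estimators merged, a memory of $8\tau$ slots and a large exploration constant, TOD comes within $O(\sqrt{K\tau\log\tau})$ slots of the optimal long-term latency. When $\tau/K$ is large, no tuning with this or a longer memory has a worst-case gap below order $\sqrt{K\tau}$.

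## I. Introduction

A fog node that offloads a task affects both that task and the tasks that later queue behind it. The resulting control problem is hard, so it is common to minimize the expected latency of one task at a time. When the node speeds are unknown, this turns offloading into a bandit problem.

Zhu, Liu, Jin and Luo [1] followed this route for speeds that change abruptly. Their algorithm, Task Offloading with Discounted-UCB (TOD), builds on [2] and is tuned so that the pseudo-regret vanishes. In their Fig. 2(b), however, TOD has lower average latency than a greedy scheme that sees every realization. They note that per-slot optimality need not be global optimality, but do not quantify the effect. Two questions follow. How much latency does a small pseudo-regret cost? Does TOD have any guarantee for the long-term latency itself?

The inefficiency of individually optimal routing is classical [3], [4], [5], and a fluid example with an unbounded ratio appears in [6]. External regret and policy regret can be incompatible [7], and no-regret behavior can waste capacity in queueing games [8]. Subsidies have been studied as a remedy in static congestion games [9]. These works do not give a tradeoff curve between per-task regret and queueing delay.

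Learning algorithms for dispatching are usually compared with a restricted benchmark. This is the best random split in [10], and the shortest-expected-delay rule for two servers in [11]. The latter rule is optimal in the heavy-traffic limit with fixed speeds [12]. The closest work on discounted UCB is [13], which treats a multi-type scheduling model. It bounds the queue length by a large multiple of the inverse capacity slack, using a discount factor that approaches one as the slack shrinks. We know of no earlier result that puts discounted UCB within an additive term of the optimal dynamic policy.

Our contributions, under the assumptions of Section II, are the following.

Firstly, we find the worst-case tradeoff between regret and latency for fixed deterministic processing times (Proposition 1). A regret of $K-1$ slots per task suffices for latency $2K$, while any fixed smaller regret leaves a worst-case latency of order $\tau$.

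Secondly, we prove that TOD with a sufficiently large exploration bonus is within an additive term of the optimal latency, with random complexities and breakpoints (Proposition 2). The term does not grow as the capacity slack falls to $\tau^{-3}$. The bonus acts as a safety stock that keeps nodes from idling. Pooling through safety stocks is an established idea [14], [15]; here the stock is produced by the learning rule.

Thirdly, we prove lower bounds for all tunings with memory at least $8\tau$ (Proposition 3). For large $\tau/K$, the best worst-case gap of TOD is $\sqrt{K\tau}$ up to a factor $O(\sqrt{\log\tau})$, whereas the tuning in [1] gives a gap of order $\tau$.

Section II describes the model. Section III states the results and gives the shorter proofs. Section IV works through an example, and Section V concludes. The remaining proofs are in the Appendix.

*Notations:* We write $x^+=\max\{x,0\}$, and logarithms are natural. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameter $\kappa$ of AS-1.

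## II. System Model

### A. Network Model

There are $K\ge2$ nodes, each with a FIFO queue that is initially empty. Task $t$ is generated at time $t=1,2,\dots$ and is assigned at once to a node $I_t$. Tasks have unit size, and transmission delays are ignored. The maximum permitted latency is $\tau_{\max}=2\tau$, where $\tau\ge2$.

Just before task $t$ is assigned, let $V_t(i)$ be the remaining processing time at node $i$. Let $Q_t(i)$ be the broadcast queue length, in which the task in service counts by its unfinished fraction. We assume the following.

- **AS-1:** The processing time of task $t$ at node $i$ is $P_t(i)=\sigma_tm_t(i)\le\tau$. The complexities $\sigma_t\in[1/\kappa,\kappa]$ are independent with mean one, and $\sigma_t$ is unknown when $I_t$ is chosen. The means $m_t(i)$ are deterministic and change at $\Upsilon_T$ breakpoints before time $T$.
- **AS-2:** The capacity $R_t:=\sum_i1/m_t(i)$ is at least $1+\epsilon$, where $\tau^{-3}\le\epsilon\le1$.
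- **AS-3:** Node $i$ is *open* if $V_t(i)\le\tau$, and it announces whether it is open. A task must go to an open node if there is one. Otherwise the task fails.

The product form in AS-1 is the one simulated in [1]. That paper discards late tasks without specifying the effect on the queues, and AS-3 is our way of enforcing its deadline. An accepted task has latency $U_t=V_t(I_t)+P_t(I_t)\le2\tau$. A failed task is charged $U_t=2\tau$.

The breakpoints divide time into *segments*. Within a segment we write $m_i$ and $R$. A network is *noiseless* if $\sigma_t\equiv1$, and *stationary* if it has no breakpoints.

### B. Problem Formulation

The objective is the average latency
$$\bar U_T:=\frac1T\,\mathbb E\sum_{t=1}^TU_t .$$
Let $\bar U_T^*$ be its infimum over policies that know all means, including future ones, and the complexities of all earlier tasks.

The per-slot problem in [1] uses $\mu_t(i):=(Q_t(i)+1)m_t(i)$. The corresponding pseudo-regret is
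$$\zeta_T:=\frac1T\,\mathbb E\sum_{t=1}^Tr_t,\qquad r_t:=\mu_t(I_t)-\min_{i\text{ open}}\mu_t(i),$$
with $r_t:=0$ for a failed task. In a noiseless stationary network, $\mu_t(i)=V_t(i)+m_i$ is the exact latency, so the greedy scheme has $\zeta_T=0$.

## III. Regret versus Latency

### A. Task Offloading with Discounted-UCB

Let $d_s$ be the completion time of task $s$. For a discount factor $\gamma$ and an exploration constant $\xi>0$, define
$$N_t(i):=\sum_{s:\,I_s=i,\;d_s\le t}\gamma^{t-d_s},\qquad 
\bar P_t(i):=\frac1{N_t(i)}\sum_{s:\,I_s=i,\;d_s\le t}\gamma^{t-d_s}P_s(i),$$
and $n_t:=\sum_iN_t(i)$. TOD sends the first $K$ tasks to the $K$ nodes in turn. It then picks an open node that minimizes
$$J_t(i):=(Q_t(i)+1)\bar P_t(i)-c_t(i),\qquad c_t(i):=2\tau_{\max}\sqrt{\frac{\xi\log n_t}{N_t(i)}}. \tag{1}$$
If there is a tie or an undefined index, it may choose any tied or open node, respectively.

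In [1], $Q_t(i)$ is multiplied by a separate estimate of the waiting time per bit, whose samples are undefined at an empty queue. Both estimates measure the same node speed here, so we use $\bar P_t(i)$ for both.

We describe a tuning by its *memory* $h$ and *bonus scale* $\beta$:
$$h:=\frac1{1-\gamma},\qquad \beta:=2\tau_{\max}\sqrt{\frac{\xi\log h}{h}} .$$
We assume $h\ge8\tau$ throughout. This covers the rule of [1], which is $h=8\tau\sqrt{T/\Upsilon_T}$.

Call a slot *settled* if it is at least $4h\log h$ slots after the start of its segment.

**Lemma 1.** *Let $K\le\tau$ and $h\ge(16\kappa)^{4/3}$. In a settled slot $u$, the tasks generated before $u-4h\log h$ contribute at most $h^{-2}$ to $n_u$. Moreover,*
$$\frac h{16\kappa}\le n_u\le2h,\qquad 0<N_u(i)\le\frac{2\kappa h}{m_i},\qquad c_u(i)=\beta_u\sqrt{\frac h{N_u(i)}}, \tag{2}$$
*where $\beta_u\in[\beta/2,2\beta]$ does not depend on $i$.*

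The proof is in the Appendix. By (2), the bonus of node $i$ never falls below order $\beta\sqrt{m_i}$. Once $\beta$ is a large multiple of $\sqrt\tau$, the bonus outweighs the processing time $m_i$. It also exceeds $\sqrt{\tau m_i}$, the scale of the fluctuation in the time needed to clear a full queue.

### B. The Price of a Small Regret

For $K\le\tau$, put $\theta:=(K-1)/\tau$. Let $\mathcal N_1$ be the noiseless stationary network with
$$m_1=1+\theta,\qquad m_2=\dots=m_K=\tau .$$
Its capacity is $1+\theta^2/(1+\theta)$, which lies in $[1+\tau^{-3},2]$.

**Proposition 1.** *Let $K\le\tau$.*

*(a) On $\mathcal N_1$, every policy satisfies*
$$\bar U_T\ge\tau\Big(1-\frac{\zeta_T}{K-1}\Big)-2-\frac{\tau^3}{T}.$$

*(b) Let $K/\tau\le b\le1$. On every noiseless stationary network, the policy that minimizes $V_t(i)+(1-b)m_i$ satisfies*
$$\limsup_{T\to\infty}\zeta_T\le b(K-1),\qquad\limsup_{T\to\infty}\bar U_T\le(1-b)\tau+2K .$$

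*Proof.* (a) Put $v_t:=V_t(1)$ and $\phi(v):=\frac12\big((\tau-m_1-1-v)^+\big)^2$. The function $\phi$ is convex and nonincreasing. We claim that
$$\theta(\tau-m_1-U_t)\le r_t+\phi(v_t)-\phi(v_{t+1}). \tag{3}$$

Suppose task $t$ goes to node 1. Then $v_{t+1}=v_t+\theta$ and $U_t=v_t+m_1$. Convexity gives
$$\phi(v_t)-\phi(v_{t+1})\ge-\theta\phi'(v_t+\theta)=\theta(\tau-m_1-U_t)^+,$$
which implies (3).

Otherwise $U_t\ge\tau$, so the left side of (3) is negative. Also $r_t\ge(\tau-m_1-v_t)^+$. This follows by comparison with node 1 if that node is open, and is trivial if it is not. Since $v_{t+1}\ge v_t-1$,
$$\phi(v_{t+1})-\phi(v_t)\le-\phi'(v_t-1)=(\tau-m_1-v_t)^+\le r_t .$$
So the right side of (3) is nonnegative.

Summing (3), with $\phi(0)\le\tau^2/2$ and $m_1\le2$, proves (a).

(b) Put $x_t(i):=V_t(i)+(1-b)m_i$ and $\rho:=(1-b)\tau$. Run the policy without the admission rule. We show that
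$$\min_ix_t(i)\le\rho+K. \tag{4}$$
Since $\rho+K\le\tau$, the chosen node is then always open, and the rule is never needed.

Suppose that $\min_ix_t(i)>\rho$. Let $u<t$ be the last slot in which the minimum was at most $\rho$; slot 1 is such a slot. In slots $u+1,\dots,t$ every queue is nonempty, so every node is busy throughout $[u,t]$.

Fix $i$, and let $s\le u$ be the last slot up to $u$ in which $i$ was chosen. The quantity $s+\min_jx_s(j)$ is nondecreasing in $s$, so
$$u+1+x_{u+1}(i)=s+x_s(i)+m_i\le u+\rho+m_i .$$
Hence $\sum_i(x_{u+1}(i)-\rho)/m_i\le K$. From slot $u+1$ to slot $t$, this sum changes by $1-R\le0$ per slot. Therefore $R(\min_ix_t(i)-\rho)\le K$, which gives (4).

It follows that $U_t\le\rho+K+m_{I_t}$. Fix a fastest node. The choice of $I_t$ gives $r_t\le b(m_{I_t}-\min_jm_j)$. Thus $r_t=0$ when the fixed node is chosen, and $r_t\le bm_{I_t}$ otherwise. Each node spends at most $T+2\tau$ slots on the first $T$ tasks, and both bounds follow. ∎

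The policy in (b) subsidizes the load-independent part of the latency, as the subsidies in [9] do for static affine costs. The two parts of the proposition match up to $2K+2$ slots. In particular, on $\mathcal N_1$ the optimal long-term latency is at most $2K$, while every policy with vanishing pseudo-regret has long-term latency at least $\tau-2$.

### C. Performance Analysis of TOD

Define
$$\Lambda:=1+10(\kappa-1/\kappa)^2\log h,\qquad W:=\lceil4h\log h+8\tau/\epsilon^2\rceil .$$

**Proposition 2.** *Assume AS-1 to AS-3, $R_t\le h/(4\tau)$ for all $t$, and $\beta\ge20\kappa\sqrt{\Lambda\tau}$. Then, for every $T$, TOD satisfies*
$$\bar U_T\le\bar U_T^*+O\Big(\beta\sqrt K+\frac{(\Upsilon_T+1)\,\tau W}{T}\Big).$$

The proof is in the Appendix. If $R_t\le2$, the hypotheses hold for $h=8\tau$ and $\xi=2200\kappa^4$. The long-term gap is then $O(\sqrt{K\tau\log\tau})$ whenever $\Upsilon_T=o(T)$. This value of $h$ is what the rule of [1] gives when *every* slot is a breakpoint. A larger bound on the capacity is handled by scaling $h$ and $\xi$ together.

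For the lower bounds we need a second noiseless stationary network $\mathcal N_2$, with
$$m_1=1,\qquad m_2=\dots=m_K=128K .$$
Its optimal latency is 1, since node 1 can take every task.

**Proposition 3.** *Let $\tau\ge128K$, $h\ge8\tau$ and $\xi>0$.*

*(a) On $\mathcal N_1$, TOD satisfies*
$$\bar U_T\ge\tau-\frac{4\tau^2}h-8\beta\sqrt\tau-2-O\Big(\frac{\tau^2h\log h}T\Big).$$

*(b) On $\mathcal N_2$, TOD satisfies*
$$\liminf_{T\to\infty}\bar U_T\ge\frac{\min\{\tau,2\beta\sqrt K\}-128K}{512}.$$

*Proof.* In settled slots $\bar P_t(i)=m_i$, so $J_t(i)=\mu_t(i)-c_t(i)$. Also, (2) holds with $\kappa=1$.

(a) We bound the regret and apply Proposition 1(a). The choice of $I_t$ gives $r_t\le c_t(I_t)-\min_jc_t(j)$. By (2), each slow node has $N_t(i)\le2h/\tau$, and hence
$$N_t(1)\ge h/16-2(K-1)h/\tau\ge2h/\tau .$$
So node 1 has the smallest bonus, and tasks sent there have no regret.

Split the settled slots into blocks of $\lceil h\rceil$ slots. A slow node receives at most $h/\tau+2$ tasks in a block. When it receives the $k$th of them it is open, so at most one earlier task is unfinished. Completions within the block have weight at least $\gamma^h\ge1/4$. For $k\ge3$, this gives $N_t(i)\ge(k-2)/4$ and $r_t\le4\beta\sqrt{h/(k-2)}$. The first two tasks have regret at most $2\tau$ each.

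The regret in a block is therefore at most $(K-1)(4\tau+8\beta h/\sqrt\tau)$. Charging $2\tau$ for each slot outside the complete blocks gives
$$\zeta_T\le(K-1)\Big(\frac{4\tau}h+\frac{8\beta}{\sqrt\tau}\Big)+O\Big(\frac{\tau h\log h}T\Big).$$
Proposition 1(a) completes the argument.

(b) Node 1 is empty at the start of every slot, so no task fails. In a settled slot, $N_t(i)\le h/(64K)$ for $i\ge2$, and so $N_t(1)\ge h/32$. Hence
$$c_t(i)-c_t(1)\ge\beta_t\big(8\sqrt K-\sqrt{32}\big)\ge2\beta\sqrt K .$$
When node 1 is chosen, each other node is either not open or has an index at least $J_t(1)$. In both cases
$$V_t(i)\ge D:=\min\{\tau,2\beta\sqrt K\}-128K .$$
We may assume $D>0$. The network then holds at least $(K-1)D/(128K)\ge D/256$ unfinished tasks.

The slow nodes have total capacity below $1/128$, so node 1 is chosen in at least half of the slots in the long run. Finally, the number of unfinished tasks, summed over the first $T$ slots, is at most $\sum_{t\le T}U_t$. ∎

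Let $\mathcal E(h,\beta)$ be the supremum of $\limsup_T(\bar U_T-\bar U_T^*)$ for TOD, over networks that satisfy AS-1 to AS-3 with $\epsilon=\tau^{-3}$, $R_t\le2$ and $\Upsilon_T=o(T)$.

**Corollary 1.** *Let $\tau/K$ exceed a sufficiently large absolute constant, and let $h\ge8\tau$. Then*
$$\mathcal E(h,\beta)=\begin{cases}\Theta(\tau),&\beta\le\sqrt\tau/32,\\[2pt] \Theta\big(\min\{\tau,\beta\sqrt K\}\big),&\beta\ge20\kappa\sqrt{\Lambda\tau}.\end{cases}$$
*The infimum of $\mathcal E$ over these memories and all $\beta>0$ is $\Omega(\sqrt{K\tau})$ and $O(\sqrt{K\tau\log\tau})$. For $\kappa=1$ it is $\Theta(\sqrt{K\tau})$.*

*Proof.* The upper bounds follow from $U_t\le2\tau$ and Proposition 2. If $\beta\le\sqrt\tau/32$, Propositions 3(a) and 1(b) give $\mathcal E\ge\tau/4-2-2K$. If $\beta>\sqrt\tau/32$, Proposition 3(b) gives $\mathcal E=\Omega(\min\{\tau,\beta\sqrt K\})$, which is $\Omega(\sqrt{K\tau})$. ∎

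We can now answer the opening questions. Suppose that $\xi$ is fixed and the rule of [1] is used with a breakpoint budget $1\le\Upsilon_T=o(T)$. Then $h\to\infty$, $h\log h=o(T)$ and $\beta\to0$. By Proposition 3(a), TOD has latency at least $\tau-2-o(1)$ on $\mathcal N_1$. With $h=8\tau$ and $\beta=20\sqrt\tau$, the same algorithm has latency $O(\sqrt{K\tau})$ on that network. It thus beats the fully informed greedy scheme by a factor $\Omega(\sqrt{\tau/K})$.

## IV. Numerical Example

The following values come from Proposition 1; we ran no simulations. Take $\mathcal N_1$ with $K=2$ and $\tau=1000$, so that the processing times are $1.001$ and $1000$ slots.

| Per-task regret allowed | Best long-term latency (slots) |
|---|---|
| $0$ | at least $998$ |
| $1/2$ | between $498$ and $504$ |
| $1$ | at most $4$ |

The slow node is needed for about one task in a thousand. The greedy scheme avoids it until the wait at the fast node approaches $1000$ slots, and from then on every task suffers that wait. Sending the rare task to the slow node early removes the queue.

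## V. Conclusion

In the model studied here, vanishing pseudo-regret can force a latency of about half the deadline on a network whose optimum is $O(K)$. We have determined this tradeoff for noiseless stationary networks. We have also shown that a persistent exploration bonus gives TOD an additive guarantee for the long-term latency, whose square-root order is tight for TOD up to a logarithmic factor.

The results assume equal task sizes, the admission rule AS-3 and a merged estimator. The square-root lower bound concerns TOD and not all online policies. Our constants are too large to account quantitatively for the experiment in [1]. Whether the factor $\sqrt{\log\tau}$ is needed remains open.

## VI. Appendix

We repeatedly use $4^{-x/h}\le\gamma^x\le e^{-x/h}$ for $x\ge0$. We measure work in units of complexity, so that a busy node $i$ does $1/m_i$ units per slot.

### A. Proof of Lemma 1

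Since $d_s\le s+2\tau$, task $s$ has weight at most $\min\{1,\gamma^{u-s-2\tau}\}$. Hence $n_u\le2\tau+h\le2h$. The tasks generated before $u-4h\log h$ contribute at most $h\gamma^{4h\log h-2\tau}\le h^{-2}$.

The other tasks belong to the current segment, so their completions at node $i$ are at least $m_i/\kappa$ apart. Thus $N_u(i)\le1+\kappa h/m_i+h^{-2}\le2\kappa h/m_i$. The first $K$ tasks are complete, so $N_u(i)>0$.

There are at least $h/2$ slots in $[u-h,u-2\tau]$. In each of them, either the task is accepted, or all nodes are busy and do $R\ge1$ units of work. All tasks involved finish in $[u-h,u]$, and each contains at most $\kappa$ units. So there are at least $h/(4\kappa)$ completions, each of weight at least $1/4$. This gives $n_u\ge h/(16\kappa)\ge h^{1/4}$. Finally, $\beta_u=\beta\sqrt{\log n_u/\log h}\in[\beta/2,2\beta]$. ∎

### B. Proof of Proposition 2

Let $\delta>0$ be sufficiently small in terms of $\kappa$. We may assume $\beta\sqrt K\le\delta\tau$, since otherwise $U_t\le2\tau$ proves the claim. Then $K\Lambda\le\delta^2\tau$, so $\tau$ is large and Lemma 1 applies. Also $W\le h^7$.

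Call slot $t$ *regular* if it is at least $3W$ slots after the start of its segment and
$$\Big|\sum_{v\in\mathcal S}(\sigma_v-1)\Big|\le\sqrt{\Lambda|\mathcal S|} \tag{5}$$
holds for every *run* $\mathcal S\subseteq[t-3W,t)$. A run is a set of consecutive tasks, or a set of tasks that are consecutive at one node under TOD. Regularity is determined before $\sigma_t$ is revealed.

Fix the starting slot, the node (if any), and the size of a run. Since $I_v$ is chosen before $\sigma_v$ is revealed, the Azuma–Hoeffding inequality shows that (5) fails with probability at most
$$2\exp\big(-2\Lambda/(\kappa-1/\kappa)^2\big)\le2h^{-20}.$$
For $\kappa=1$ it never fails. A union bound over at most $(K+1)(3W)^2$ choices gives a failure probability of at most $1/\tau$. So a segment of $L$ slots has at most $3W+L/\tau$ irregular slots in expectation.

If weights $w_v\in[0,1]$ are nondecreasing along a run, then each set $\{v:w_v>y\}$ is a run. Integrating (5) over $y\in[0,1]$ and applying Jensen's inequality gives
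$$\Big|\sum_vw_v(\sigma_v-1)\Big|\le\sqrt{\Lambda\sum_vw_v}. \tag{6}$$

In Steps 1 to 4, $t$ is a fixed regular slot.

**Step 1: the bonus dominates the prediction error.** Let $u\in[t-2W,t]$, which is a settled slot. Let node $i$ be open, and drop $u$ and $i$ from the notation. Applying (6) to the unfinished tasks at this node gives
$$|V-Qm|\le m\sqrt{\Lambda Q},\qquad\text{and hence}\qquad Q\le2\tau/m+\Lambda. \tag{7}$$

By the FIFO order, the weights $\gamma^{u-d_s}$ are nondecreasing along the completed tasks at the node. Apply (6) to those generated in the last $4h\log h$ slots. The older ones have total weight at most $\min\{N,h^{-2}\}\le\sqrt N/h$, and each has error at most $\tau$. Since $m\ge1/R\ge\tau/h$, we obtain
$$|\bar P-m|\le2m\sqrt{\Lambda/N}.$$
Now use $Qm\le\kappa\tau$, $m\le\tau\le h/8$ and $m\le2\kappa h/N$:
$$|(Q+1)\bar P-V|\le4\kappa\tau\sqrt{\Lambda/N}+2\sqrt{\kappa\Lambda\tau m}\le5\kappa\sqrt{\Lambda\tau h/N}\le c/2 .$$
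The last inequality follows from (2) and the hypothesis on $\beta$. Thus every open node satisfies
$$V_u(i)-\tfrac32c_u(i)\le J_u(i)\le V_u(i)-\tfrac12c_u(i). \tag{8}$$

**Step 2: no node is starved.** We claim that
$$c_u(i)=O\big(\beta\sqrt{m_i+K}\big)\qquad\text{for all }i\text{ and all }u\in[t-2W+2h,\,t]. \tag{9}$$
Put $N:=N_u(i)$. We count the slots $s\in[u-2h,u-2\tau]$, of which there are at least $3h/2$. Discounting over at most $2h$ slots loses a factor of at most 16, so $N_s(i)\le16N$.

If $V_s(i)>0$, the task in service at node $i$ finishes in $[u-2h,u]$. There are at most $16N$ such tasks, and each accounts for at most $\kappa m_i+1$ slots.

If $V_s(i)=0$, then (8) shows that the chosen node $j$ satisfies
$$-c_s(j)\le J_s(j)\le J_s(i)\le-c_s(i)/2 .$$
Hence $N_s(j)\le4N_s(i)\le64N$. For a given $j$, take the last slot $s$ of this kind in which $j$ is chosen. Of the tasks sent to $j$ during $[u-2h,s)$, at most $16N_s(j)\le1024N$ are complete at time $s$. By (7), at most $2\tau/m_j+\Lambda+1$ are unfinished. Adding task $s$ and summing over $j$, we get
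$$\frac{3h}2\le16N(\kappa m_i+1)+1024KN+2\tau R+K(\Lambda+2).$$
Each of the last two terms is at most $h/2$. Therefore $N=\Omega(h/(m_i+K))$, and (9) follows from (2).

**Step 3: the queues are balanced.** We claim that there are numbers $g_i$, with $\kappa m_i\le g_i=O(\beta\sqrt{m_i+K})$, such that
$$V_u(i)\le V_u(j)+g_i\qquad\text{for all }i,j\text{ and all }u\in[t-W,t]. \tag{10}$$
We may assume $V_u(i)>0$. Let $s<u$ be the last slot in which $i$ was chosen. Then $s\ge u-2\tau$, so (8) and (9) apply at $s$.

If $j$ was open at $s$, then (8) gives $V_s(i)\le V_s(j)+\frac32c_s(i)$. If it was not, the same inequality holds because $V_s(i)\le\tau<V_s(j)$. Since $V_u(j)\ge V_s(j)-(u-s)$,
$$V_u(i)=V_s(i)+P_s(i)-(u-s)\le V_u(j)+\tfrac32c_s(i)+\kappa m_i .$$
Together with (9) and $\kappa m_i\le\kappa\sqrt{\tau m_i}\le\beta\sqrt{m_i}$, this proves (10).

**Step 4: capacity is wasted only when little work is present.** Let $Y_u$ be the unfinished work just before task $u$ is assigned. Under any policy, $Y_u\le2\kappa\tau$ always, and $Y_u=\sum_iV_u(i)/m_i$ in settled slots.

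Call $u$ *saturated* if $V_u(j)\ge1$ for every $j$. Writing $\chi_u$ for the indicator that task $u$ is accepted, a saturated slot satisfies
$$Y_{u+1}=Y_u+\sigma_u\chi_u-R. \tag{11}$$
If $u\in[t-W,t]$ is unsaturated, then (10) gives
$$Y_u\le H:=\sum_i\frac{g_i+1}{m_i}=O\big(R\beta\sqrt K\big). \tag{12}$$
Here we used $\sum_im_i^{-1/2}\le\sqrt{KR}$. Note also that $H\ge\kappa K$.

Some slot in $[t-W,t]$ is unsaturated. Otherwise (5) and (11) would give
$$0\le Y_t\le2\tau R+\sqrt{\Lambda W}-(R-1)W .$$
But $W>8\tau/\epsilon^2$, $R-1\ge\max\{\epsilon,\epsilon R/2\}$ and $\Lambda\le\tau$. So $(R-1)W/2$ exceeds each of the first two terms, which is a contradiction.

We now treat each segment separately, and write $L$ for its length. Under any policy, the total processing time of the segment's accepted tasks is at most $K(L+2\tau)$. The irregular slots cost $O(\tau W+L)$ in expectation.

**Step 5: segments with $R>2$.** Let $t$ be regular, and start from the last unsaturated slot up to $t$. By (5), (11) and (12),
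$$Y_t\le H+\kappa+\max_{k\ge0}\big(\sqrt{\Lambda k}-k\big)\le H+\kappa+\Lambda .$$
So $\min_jV_t(j)\le Y_t/R=O(\beta\sqrt K)$. This is at most $\tau$ for small $\delta$, and hence task $t$ is accepted. By (10),
$$U_t=O\big(\beta\sqrt{m_{I_t}+K}\big)=O\big(\beta\sqrt K+\beta m_{I_t}/\sqrt K\big).$$
The sum of $m_{I_t}$ over accepted tasks is at most $\kappa K(L+2\tau)$. The expected total latency of the segment is therefore $O(\beta\sqrt K\,L+\tau W)$.

**Step 6: segments with $R\le2$.** For small $\delta$ we now have $H\le\tau/2$. Run any policy $\pi$ on the same complexities, and let $Y^\pi_u$ be its unfinished work.

*Comparison of work.* Let $t$ be regular. Let $u\le t$ be the last slot that is unsaturated for TOD or in which $\pi$ fails a task. Step 4 gives $u\ge t-W$.

In the first case, $Y_u\le H$. In the second case, $Y_u^\pi>R\tau$, while $V_u(i)\le\tau+\kappa m_i$ gives $Y_u\le R\tau+\kappa K$. In both cases $Y_u-Y_u^\pi\le H$.

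This difference grows by at most $\kappa+2$ during slot $u$. In each later slot before $t$, TOD works at the full rate $R$ and $\pi$ accepts the task, so the difference does not grow. Hence
$$Y_t\le Y_t^\pi+H+\kappa+2. \tag{13}$$

*Failures.* We use a standard quadratic drift argument, as in [16], with $\Phi_t:=((Y_t-H)^+)^2$. Let $t$ be regular.

If $Y_t\le H$, the task is accepted and $\Phi_{t+1}\le\kappa^2$. If $Y_t>H$, the slot is saturated by (12). By (11), the conditional expected increment of $\Phi$ is then at most
$$2(Y_t-H)(\chi_t-R)+(\kappa+2)^2 .$$
A failure requires $Y_t>R\tau$, which implies $Y_t-H\ge\tau/2$. So in every regular slot, the expected increment is at most $(\kappa+2)^2-\tau(1-\chi_t)$.

In an irregular slot the increment is $O(\tau)$, and $\Phi_t=O(\tau^2)$ always. Summing over the segment shows that failed tasks cost TOD $O(L+\tau W)$ in expectation.

*From work to latency.* Under any policy, an accepted task $t$ contributes between $\sigma_t(V_t(I_t)-1)$ and $\sigma_t(V_t(I_t)+P_t(I_t))$ to $\sum_uY_u$. The complexity $\sigma_t$ has mean one and is independent of $\chi_tV_t(I_t)$. At each end of the segment, at most $2\tau$ tasks are unfinished, and each contributes $O(\tau)$. With sums taken over the segment, the bound on total processing time therefore gives
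$$\Big|\,\mathbb E\sum_t\chi_tU_t-\mathbb E\sum_tY_t\Big|=O(KL+\tau^2). \tag{14}$$

Apply (14) to TOD and to $\pi$. Use (13) in regular slots and $Y_t\le2\kappa\tau$ in the others, and add the cost of failures. Since $K\le\beta\sqrt K$, the expected total latency of TOD in the segment exceeds that of $\pi$ by at most $O(\beta\sqrt K\,L+\tau W)$.

Finally, sum the bounds of Steps 5 and 6 over the at most $\Upsilon_T+1$ segments, divide by $T$, and take the infimum over $\pi$. ∎

## References

[1] Z. Zhu, T. Liu, S. Jin, and X. Luo, "Learn and pick right nodes to offload," arXiv:1804.08416, 2018.

[2] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[3] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, 1969.

[4] W. Whitt, "Deciding which queue to join: Some counterexamples," *Oper. Res.*, vol. 34, 1986.

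[5] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, vol. 49, 2002.

[6] W. Zhang, S. R. Balseiro, R. Kleinberg, V. Mirrokni, B. Sivan, and B. Wydrowski, "Distributed load balancing with workload-dependent service rates," arXiv:2411.17103, 2024.

[7] R. Arora, M. Dinitz, T. V. Marinov, and M. Mohri, "Policy regret in repeated games," in *Proc. NeurIPS*, 2018.

[8] J. Gaitonde and É. Tardos, "Stability and learning in strategic queuing systems," in *Proc. ACM EC*, 2020.

[9] B. L. Ferguson, P. N. Brown, and J. R. Marden, "The effectiveness of subsidies and tolls in congestion games," arXiv:2102.09655, 2021.

[10] T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai, "Job dispatching policies for queueing systems with unknown service rates," in *Proc. ACM MobiHoc*, 2021.

[11] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf, "Learning adaptive SED for heterogeneous load balancing," arXiv:2609.06881, 2026.

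[12] G. J. Foschini, "On heavy traffic diffusion analysis and dynamic routing in packet switched networks," in *Computer Performance*, North-Holland, 1977.

[13] Z. Yang, R. Srikant, and L. Ying, "Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB," arXiv:2209.01126, 2022.

[14] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Syst.*, vol. 13, 1993.

[15] S. P. Meyn, "Dynamic safety-stocks for asymptotic optimality in stochastic networks," *Queueing Syst.*, vol. 50, 2005.

[16] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.
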